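\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\ve}{\varepsilon}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cP}{\mathcal P}
\newcommand{\cR}{\mathcal R}

\title[Reachable sets under localized multiplicative controls]{Reachable sets of nonlinear degenerate parabolic equations under localized multiplicative controls, with application to time-optimal boundary control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider a one-dimensional degenerate reaction-diffusion equation with weighted Neumann conditions, a bounded nonnegative initial state, and a multiplicative control acting only on finitely many intervals. The nonlinearity is locally Lipschitz, nonnegative at zero and bounded above by an affine function. For every time, we characterize the states that can be approximately reached. Outside the control region, the only obstruction is Sturm's theorem on sign changes, applied to trajectories with bang-bang boundary values.

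Two consequences concern the boundary control problem on an uncontrolled interval. First, if two ordered initial states can be steered to the same state at time $T$, so can every state between them. Second, let the equation be autonomous, let the controls take values in $[0,M]$, and suppose that both ends are controlled or that the diffusion is that of the Budyko--Sellers model. Then the time-optimal control to any reachable state is unique. For a steady target with boundary values in $(0,M)$, it is bang-bang, with infinitely many switchings that accumulate only at the final time.
\end{abstract}

\maketitle

\section{Introduction}

Let $a$ be a diffusion coefficient which is positive on $(-1,1)$ and may vanish at $\pm1$. This paper deals with the equation
$$u_t-(a(x)u_x)_x=\alpha(x,t)\chi_\omega(x)u+f(x,t,u),\qquad (x,t)\in Q_T:=(-1,1)\times(0,T),$$
where the control $\alpha$ acts only on a subset $\omega$ of $(-1,1)$. For $a(x)=1-x^2$ this is an energy balance climate model: $u$ is a temperature, $x$ is the sine of the latitude, and $\omega$ is the set of latitudes where one can intervene.

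For $\omega=(-1,1)$, Floridia \cite{F20} proved, for a class of weakly and strongly degenerate equations, that every nonnegative state can be approached at any time from every nonzero nonnegative state. He left the case of a localized control as an open problem, which goes back to a proposal of von Neumann (see \cite{Di}). In that case the maximum principle excludes many nonnegative targets, so the task is to determine which ones remain. We do this for bounded initial states and weighted Neumann conditions. No smallness, monotonicity or convexity is assumed on $f$.

\subsection{Problem formulation}

We study the problem
\begin{equation}\label{P}
\begin{cases}
u_t-(au_x)_x=\alpha\chi_\omega u+f(x,t,u)&\text{in }Q_T,\\
a(x)u_x(x,t)|_{x=\pm1}=0,&t\in(0,T),\\
u(\cdot,0)=u_0,
\end{cases}
\end{equation}
with $\alpha\in L^\infty(Q_T)$. Initial states are always bounded and nonnegative. The following assumptions hold throughout.
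\begin{itemize}
\item[(Deg)] $a\in C([-1,1])\cap C^1(-1,1)$ and $a>0$ on $(-1,1)$.
\item[(SL)] $f(x,t,u)$ is defined for $u\ge0$ and measurable in $(x,t)$. It is Lipschitz in $u$ on bounded sets, uniformly in $(x,t)$. Moreover $f(x,t,0)\ge0$ and $f(x,t,u)\le\nu(1+u)$ for some $\nu\ge0$.
\item[(Loc)] $\omega$ is a nonempty finite union of open subintervals of $(-1,1)$ with disjoint closures.
\end{itemize}
All the coefficients $a$ and nonlinearities $f$ of \cite{F20} are admitted.

We denote by $\cR_T(u_0)$ the closure in $L^2(-1,1)$ of the set of final states $u(\cdot,T)$ of \eqref{P}. We define $\cR_T^M(u_0)$ in the same way, using only the solutions with $u\le M$ in $Q_T$.

A connected component $I=(x_0,x_1)$ of $(-1,1)\setminus\overline\omega$ is called a \emph{zone}. Each end of a zone is either a \emph{pole} $\pm1$ or an \emph{edge}, that is, a point of $\partial\omega\cap(-1,1)$. At least one end is an edge. A zone feels the control only through the values $h\ge0$ of $u$ at its edges. This leads to the boundary control problem
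\begin{equation}\label{PI}
\begin{cases}
u_t-(au_x)_x=f(x,t,u)&\text{in }I\times(0,T),\\
u=h\ \text{ at the edges},\qquad au_x=0&\text{at the pole, if there is one},\\
u(\cdot,0)=u_0,
\end{cases}
\end{equation}
whose solution is denoted by $u_h$. We label the point $(x_0,t)$ by $s=-t$ and the point $(x_1,t)$ by $s=t$. In this way $h$ is a function on a single interval $\Sigma_T$. This interval is $(-T,T)$ if both ends are edges, $(0,T)$ if only $x_1$ is an edge, and $(-T,0)$ if only $x_0$ is an edge.

\begin{definition}
Let $J$ be a bounded interval, $n\ge0$ and $\sigma=\pm1$. Let $\cP_n(J)$ be the set of monic polynomials of degree $n$ with all their roots in $\overline J$. We set
$$\cC_n^\sigma(J):=\{g\in L^2(J):\ \sigma Pg\ge0\text{ a.e. for some }P\in\cP_n(J)\}.$$
Given bounds $0\le\underline h\le\overline h$ in $L^\infty(\Sigma_T)$, a control $h$ is \emph{admissible} if $\underline h\le h\le\overline h$. The set $\cB_n^\sigma$ of \emph{bang-bang controls} consists of the functions
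$$b=\overline h\,\chi_{\{\sigma P>0\}}+\underline h\,\chi_{\{\sigma P<0\}},\qquad P\in\cP_n(\Sigma_T).$$
\end{definition}

Thus $g\in\cC_n^\sigma$ means that $g$ changes sign at most $n$ times, and that its last sign is $\sigma$ if it changes sign exactly $n$ times. A control in $\cB_n^\sigma$ switches at most $n$ times along $\Sigma_T$.

\subsection{Main results}

We allow the target to be a corridor $[\underline w,\overline w]$, where $\underline w\le\overline w$ belong to $L^2(I)$. The excess of a function $w$ over the corridor is
$$E(w):=(w-\overline w)^+-(\underline w-w)^+.$$

\begin{definition}
The corridor \emph{passes the Sturm test} for the bounds $\underline h,\overline h$ if
\begin{equation}\label{test}
E\big(u_b(\cdot,T)\big)\in\cC_n^\sigma(I)\qquad\text{for all }n\ge0,\ \sigma=\pm1,\ b\in\cB_n^\sigma.
\end{equation}
A state $u^*$ passes the test if $[u^*,u^*]$ does, that is, if $u_b(\cdot,T)-u^*\in\cC_n^\sigma(I)$ for all such $n,\sigma,b$.
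\end{definition}

For $n=0$ the test on $u^*$ reads $u_{\underline h}(\cdot,T)\le u^*\le u_{\overline h}(\cdot,T)$, which is the usual obstruction given by the maximum principle. Our first result says that its higher-order analogues exhaust all obstructions.

\begin{theorem}\label{T1}
Fix a zone $I$, a time $T>0$, an initial state $u_0$ and bounds $\underline h,\overline h$. There is an admissible control $h$ with $\underline w\le u_h(\cdot,T)\le\overline w$ if and only if the corridor passes the Sturm test. In particular, $u^*$ is exactly reachable at time $T$ by an admissible control if and only if it passes the test.
\end{theorem}

So whenever a target cannot be reached, a single trajectory with finitely many switchings certifies this. For the multiplicative problem we obtain the following answer.

\begin{theorem}\label{T2}
Let $T>0$, $u_0\not\equiv0$ and $u^*\in L^2(-1,1)$.
\begin{enumerate}
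\item[(a)] $u^*\in\cR_T(u_0)$ if and only if $u^*\ge0$ and the following holds. For every zone $I$ and every $\ve>0$, there are a constant $M$ and a function $\rho\ge0$ with $\|\rho\|_{L^2(I)}<\ve$ such that $[u^*-\rho,u^*+\rho]$ passes the Sturm test for the bounds $0,M$.
\item[(b)] Suppose that $u_0\le M$ and $f(\cdot,\cdot,M)\le0$. Then $u^*\in\cR_T^M(u_0)$ if and only if $0\le u^*\le M$ and, in every zone, $u^*$ passes the Sturm test for the bounds $0,M$.
\end{enumerate}
\end{theorem}

The next result is a comparison principle for controllability. Neither the two controls nor the two final states in it need to be ordered.

\begin{theorem}\label{T3}
Let $u^1,u^2$ solve \eqref{PI} with initial states $u_0^1\le u_0^2$ and bounded nonnegative controls $h^1,h^2$. For every $u_0$ with $u_0^1\le u_0\le u_0^2$ there is a control $h$ such that
$$\min_ih^i\le h\le\max_ih^i\qquad\text{and}\qquad\min_iu^i(\cdot,T)\le u_h(\cdot,T)\le\max_iu^i(\cdot,T).$$
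In particular, if $u^1(\cdot,T)=u^2(\cdot,T)$, then $u_0$ can be steered exactly to this state. For problem \eqref{P},
$$\cR_T(u_0^1)\cap\cR_T(u_0^2)\subset\cR_T(u_0)\qquad\text{if }u_0^1\le u_0\le u_0^2\text{ and }u_0\not\equiv0.$$
\end{theorem}

Finally, for a zone $I$ and $M>0$, consider the minimal time
$$T^*:=\inf\{T>0:\ u_h(\cdot,T)=u^*\text{ for some }h\text{ with }0\le h\le M\}.$$

\begin{theorem}\label{T4}
Assume that $f$ does not depend on $t$. Assume also that both ends of $I$ are edges, or that $a(x)=1-x^2$. Let $u^*\ne u_0$ and $T^*<\infty$.
\begin{enumerate}
\item[(a)] $T^*>0$, and exactly one control $h^*$ with $0\le h^*\le M$ steers $u_0$ to $u^*$ at time $T^*$.
\item[(b)] Suppose that $u^*$ is a steady state of \eqref{PI} with edge values in $(0,M)$. Then $h^*$ takes only the values $0$ and $M$. At each edge, its switching times form an infinite increasing sequence that converges to $T^*$.
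\end{enumerate}
\end{theorem}

\subsection{Outline of the paper}

Section \ref{S2} contains the well-posedness statements and the facts on nodal domains and unique continuation that we use. The main results are proved in Section \ref{S3}. Section \ref{S4} applies them to energy balance models and lists open problems. The proof of well-posedness is in the appendix, Section \ref{S5}.

\subsection{State of the art in multiplicative and constrained controllability}

For multiplicative controls acting on the whole domain, nonnegative controllability was studied by Khapalov \cite{Kh} and, in the degenerate case, by Floridia \cite{F14,F20}. Sign-changing states are treated in \cite{CFK,FNT}. For localized controls, Fern\'andez and Khapalov \cite{FK} recover approximate controllability by moving the support. Liu \cite{Liu} extends this to quasilinear equations and discusses the failure of controllability for a fixed support. These works do not identify the reachable set for a fixed support.

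For boundary controls under constraints, Loh\'eac, Tr\'elat and Zuazua \cite{LTZ} showed that nonnegativity forces a waiting time for the heat equation. Semilinear equations are studied in \cite{PZ,PTZ,RZ,MRZ}. There, controllability in large time comes mainly from paths of steady states, as in Coron and Tr\'elat \cite{CT}, or from dissipativity, and barriers give obstructions. The minimal time problem for bistable equations is explored numerically in \cite{PTZ,RZ} and is described as open in \cite[Remark 1]{MRZ}. A zone with two edges, $a\equiv1$ and $M=1$ is the setting of \cite{PTZ}, so Theorems \ref{T1}, \ref{T3} and \ref{T4} apply to it. To our knowledge they are new in this uniformly parabolic case too.

For the linear heat equation, uniqueness of time-optimal boundary controls follows from convexity and the bang-bang principle of Mizel and Seidman \cite{MS}. Loh\'eac \cite{Lo} describes minimal time nonnegative controls for linear equations. Phung, Wang and Zhang \cite{PWZ} prove a bang-bang property for semilinear equations with internal controls and target zero. For a nonlinear equation the average of two optimal controls need not reach the target, so a bang-bang property alone does not give uniqueness.

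Our method has several classical sources.
\begin{itemize}
\item For linear $f$, Theorem \ref{T1} is a form of the Markov moment problem \cite{KN}. Sign-change arguments were applied to parabolic control by Glashoff and Sachs \cite{GS}.
\item The parametrization of bang-bang functions by spheres comes from the Hobby--Rice theorem and its proof by Pinkus \cite{HR,Pi}. Our induction over these spheres is close in spirit to the $y$-map of Brunovsk\'y and Fiedler \cite{BF}.
\item The proof of Sturm's theorem by paths in nodal domains follows Matano \cite{Ma}; see also \cite{An}. Nodal intervals were recently used for unconstrained control of the cubic heat equation in \cite{LW}.
\end{itemize}
The new steps are the replacement of convexity by a degree argument (Lemma \ref{moment}) and a rigidity property of thin nodal domains (Lemma \ref{thin}).

\section{Well-posedness and nodal properties}\label{S2}

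\subsection{Weighted Sobolev spaces and solutions}

For an open interval $J\subset(-1,1)$, let $H^1_a(J)$ be the space of locally absolutely continuous $y\in L^2(J)$ with $\sqrt a\,y'\in L^2(J)$. Solutions of \eqref{P} are variational solutions in $C([0,T];L^2(-1,1))\cap L^2(0,T;H^1_a(-1,1))$.

Fix a zone $I$. Let $V$ be the subspace of $H^1_a(I)$ of the functions that vanish at the edges. Let $Ay=(ay')'$ be the self-adjoint operator in $L^2(I)$ associated with the form $\int_Iay'z'$ on $V$. A bounded function $u$ solves \eqref{PI} if
\begin{equation}\label{weak}
-\iint u\,(\varphi_t+A\varphi)=\int_Iu_0\,\varphi(\cdot,0)+\iint f(x,t,u)\,\varphi-\int_{\Sigma_T}h\,a\,\partial_{\mathbf n}\varphi
\end{equation}
for all $\varphi\in H^1(0,T;L^2(I))\cap L^2(0,T;D(A))$ with $\varphi(\cdot,T)=0$. Here $\partial_{\mathbf n}$ is the outer derivative. From now on we often write $u(t)$ for $u(\cdot,t)$.

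The difference of two solutions solves, in the same sense, a linear problem
\begin{equation}\label{L}
y_t-(ay_x)_x=c(x,t)y,\qquad y|_{\Sigma_T}=g,\qquad y(0)=y_0,
\end{equation}
with bounded $c,g,y_0$ and with $ay_x=0$ at the pole. We call the data \emph{regular} if $y_0\in C_c^\infty(I)$ and $g\in C_c^\infty(\Sigma_T\setminus\{0\})$. Let $\widehat I$ be the union of $I$ and its edges.

\begin{proposition}\label{WP}\leavevmode
\begin{enumerate}
\item[(i)] Problem \eqref{P} has a unique bounded nonnegative solution. Its restriction to a zone solves \eqref{PI}, with $h$ equal to its trace.
\item[(ii)] If $0\le u_0,h\le K$, problem \eqref{PI} has a unique bounded nonnegative solution, and $u_h\le(1+K)e^{\nu t}-1$. It belongs to $C([0,T];L^2(I))$, is continuous on $I\times(0,T]$, and determines $h$. If $h$ is constant at an edge for $t$ near $T$, then $u_h(x,T)$ tends to that constant at the edge.
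\item[(iii)] If initial states and controls converge weakly$^*$ in $L^\infty$, the solutions of \eqref{PI} converge boundedly and locally uniformly in $I\times(0,T]$. In particular the final states converge in $L^2(I)$. The same holds for \eqref{L}.
\item[(iv)] For regular data, the solution of \eqref{L} is a variational solution in $H^1(0,T;L^2(I))\cap L^2(0,T;H^1_a(I))$, and it is continuous on $\widehat I\times[0,T]$.
\item[(v)] Uniformly bounded solutions of \eqref{L} with uniformly bounded potentials are equicontinuous on compact subsets of $I\times(0,T]$. If $a(x)=1-x^2$, this holds up to the pole.
\end{enumerate}
\end{proposition}

The proof is standard and is given in Section \ref{S5}.

\subsection{Sign changes and nodal domains}

The sets $\cC_n^\sigma(J)$ are closed in $L^2(J)$, because $\cP_n(J)$ is compact. A continuous function $g\in L^2(J)$ lies outside $\cC_n^\sigma(J)$ if and only if there are points $\xi_0<\dots<\xi_n$ in $J$ with
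\begin{equation}\label{alt}
\sigma(-1)^{n-j}g(\xi_j)<0,\qquad j=0,\dots,n.
\end{equation}
Indeed, \eqref{alt} and $\sigma Pg\ge0$ would give the monic polynomial $P$ at least $n+1$ roots. The converse follows by induction on $n$, applying the case $(n-1,-\sigma)$ to the left of $\sup\{x:\sigma g(x)<0\}$.

Let $\Gamma$ be the part of the parabolic boundary that carries the data of \eqref{L}. We run down the side $x=x_0$, along the bottom, and up the side $x=x_1$, omitting a side that lies over a pole. Thus $\Gamma$ is an interval, obtained by inserting $I$ into $\Sigma_T$ at $s=0$. The pair $(g,y_0)$ is a single function on $\Gamma$.

For regular data, a \emph{nodal domain} is a connected component of $\{y\ne0\}$ in $\widehat I\times[0,T]$. If $D$ is a union of nodal domains, then $y\chi_D$ is continuous and has weak gradient $\chi_D\nabla y$. One sees this by letting $\ve\to0$ in $\operatorname{sgn}(y)(|y|-\ve)^+\chi_D$.

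\begin{lemma}\label{nodal}
Let $y$ solve \eqref{L} with regular data.
\begin{enumerate}
\item[(i)] If a nodal domain $D$ contains no point over an edge, then
$$\|(y\chi_D)(t)\|_{L^2(I)}\le e^{\|c\|_\infty t}\|(y\chi_D)(0)\|_{L^2(I)}.$$
In particular, every nodal domain meets $\Gamma$.
\item[(ii)] Let $y(T)$ take nonzero values of alternating signs at $\xi_0<\dots<\xi_n$. For each $j$, choose any point $p_j\in\Gamma$ in the nodal domain of $(\xi_j,T)$. Then $p_0<\dots<p_n$ along $\Gamma$. Moreover there are disjoint simple arcs $\gamma_j$ from $(\xi_j,T)$ to $p_j$ on which $y\ne0$, and which lie in $I\times(0,T)$ except for their ends.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The function $z=y\chi_D$ belongs to $L^2(0,T;V)$. Using it as a test function gives
$$\frac12\frac d{dt}\int_Iz^2+\int_Iaz_x^2=\int_Icz^2,$$
and Gronwall's lemma applies.

(ii) Nodal domains are relatively open and connected, so we can choose polygonal arcs $\gamma_j$ with the stated ends and location. Each of them cuts the rectangle into a left part and a right part. Consecutive arcs are disjoint, since $y$ has opposite signs on them. Hence $\gamma_{j+1}$ lies to the right of $\gamma_j$, which proves both assertions.
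\end{proof}

We shall repeatedly use the following \emph{regularization}. By cutting off and mollifying, bounded data on $\Gamma$ are limits in $L^2$ of regular data with the same bound. If the data have prescribed weak signs on finitely many intervals, the approximations can be chosen with the same weak signs. They can also be made to vanish near any finite set. The solutions converge by Proposition \ref{WP}(iii).

\begin{proposition}[Sturm]\label{sturm}
If the data of \eqref{L} belong to $\cC_n^\sigma(\Gamma)$, then $y(T)\in\cC_n^\sigma(I)$.
\end{proposition}

\begin{proof}
By regularization and the closedness of $\cC_n^\sigma(I)$, we may assume that the data are regular. If $y(T)$ satisfied \eqref{alt}, then by Lemma \ref{nodal} the data would satisfy \eqref{alt} at $p_0<\dots<p_n$.
\end{proof}

\subsection{Unique continuation}

We use two published results.
\begin{itemize}
\item[(UC1)] (Saut and Scheurer \cite{SS}.) Let $J$ be an open interval, $a\in C^1(J)$ positive and $c$ bounded. Let $y\in W^{2,1}_{2,\mathrm{loc}}$ solve $y_t-(ay_x)_x=cy$ in $J\times(t_1,t_2)$. If $y=0$ on $J'\times(t_1,t_2)$ for a nonempty open $J'\subset J$, then $y\equiv0$.
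\item[(UC2)] (Chen and Pol\'a\v cik \cite{CP}; see \cite[Theorem 52.28]{QS}.) Let $w\in W^{2,1}_\infty$ be a radial solution of $w_t=\Delta w+cw$ in a Euclidean ball for $t_1\le t\le t_2$. Assume that $c$ is bounded and radial, and that $w$ never vanishes on the boundary. Then, for $t_1<t<t_2$, the number of sign changes of $w(t)$ along a radius is finite and nonincreasing. It drops strictly across each time at which $w$ vanishes at the centre.
\end{itemize}

\begin{lemma}\label{pole}
Let $a(x)=1-x^2$, let $f$ be independent of $t$, and let $I$ have a pole. If two solutions of \eqref{PI} agree at the pole for $t\in(t_1,t_2)$, then they agree in $I\times(t_1,t_2)$.
\end{lemma}

\begin{proof}
Let the pole be $-1$ and put $x=-\cos r$. Then $(au_x)_x=u_{rr}+\cot r\,u_r$ is the Laplacian of a zonal function on the sphere.

For each of the two solutions, the difference quotients in time solve linear equations with uniformly bounded potentials, and they are locally bounded in $L^2$. Hence $u_t$ is locally bounded on the open spherical cap for $t>0$. The same is then true of $u_{rr}+\cot r\,u_r$ and, by integration, of $u_r/r$ and $u_{rr}$.

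Let $y$ be the difference of the solutions and put $w=(\sin r/r)^{1/2}y$. Then $w$ is locally in $W^{2,1}_\infty$ as a radial function in the plane, and
$$w_t=w_{rr}+w_r/r+\tilde cw$$
with $\tilde c$ bounded. Suppose that $w(R,t_0)\ne0$ for some $R>0$ and $t_0\in(t_1,t_2)$. Then (UC2) applies in the disc of radius $R$ for $t$ near $t_0$. A finite number of sign changes would drop at every such time, which is impossible.
\end{proof}

\section{Proof of the main results}\label{S3}

\subsection{The reachable set in a zone}

The following lemma takes the place of the convexity of the reachable set.

\begin{lemma}\label{moment}
Let $\Phi$ map the admissible controls into $L^2(I)$, continuously for the $L^1(\Sigma_T)$ norm. Assume that $\Phi(\cB_k^\sigma)\subset\cC_k^\sigma(I)$ for all $k$ and $\sigma$. Let $m\in L^\infty(I)$ be positive. Then for every $n\ge1$ there is $b\in\cB_n^{+1}$ such that
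$$\int_Ix^j\,\Phi(b)\,m\,dx=0,\qquad j=0,\dots,n-1.$$
\end{lemma}

\begin{proof}
Let $\lambda=(\lambda_0,\dots,\lambda_n)$ belong to the unit sphere $S^n$. Divide $\Sigma_T$, from left to right, into intervals of lengths $|\Sigma_T|\lambda_j^2$. Let $b_\lambda$ be equal to $\overline h$ on the $j$-th interval if $\lambda_j>0$, and to $\underline h$ if $\lambda_j<0$. The map $\lambda\mapsto b_\lambda$ is continuous into $L^1$.

For $k\le n$ we identify $S^k$ with $\{\lambda_{k+1}=\dots=\lambda_n=0\}$. Then
\begin{equation}\label{hemi}
\lambda\in S^k,\quad\sigma\lambda_k\ge0\qquad\Longrightarrow\qquad b_\lambda\in\cB_k^\sigma.
\end{equation}
To see this, give the $k$-th interval the sign $\sigma$, and each earlier interval the sign of $\lambda_j$ (any sign if $\lambda_j=0$). Put a root of $P$ at each division point where the sign changes, and the remaining roots at the left end of $\Sigma_T$.

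If $\Phi(b_\lambda)=0$ for some $\lambda\in S^{n-1}$, we are done. Assume that this does not happen, and set
$$\mu_j(\lambda):=\int_Ix^j\,\Phi(b_\lambda)\,m\,dx,\qquad G_k:=(\mu_0,\dots,\mu_k):S^n\to\R^{k+1}.$$
Let $k\le n-1$, and let $\lambda\in S^k$ satisfy $\mu_j(\lambda)=0$ for all $j<k$. If $\sigma\lambda_k\ge0$, then \eqref{hemi} provides a monic $P$ of degree $k$ with $\sigma P\Phi(b_\lambda)\ge0$. Hence
$$\sigma\mu_k(\lambda)=\int_I\sigma P\,\Phi(b_\lambda)\,m\,dx>0.$$
This cannot hold for both values of $\sigma$, so $\lambda_k\neq0$. We have shown that, for $k\le n-1$,
\begin{equation}\label{sign}
\lambda\in S^k,\quad\mu_0(\lambda)=\dots=\mu_{k-1}(\lambda)=0\qquad\Longrightarrow\qquad\lambda_k\,\mu_k(\lambda)>0.
\end{equation}
In particular $G_k$ does not vanish on $S^k$.

We claim that $G_k:S^k\to\R^{k+1}\setminus\{0\}$ is homotopic to the inclusion for all $k\le n-1$. For $k=0$ this is \eqref{sign}. Let $k\ge1$ and write $\lambda=(\lambda',\lambda_k)$ on $S^k$. By \eqref{sign}, the linear homotopy from $G_k(\lambda)$ to $(G_{k-1}(\lambda),\lambda_k)$ has no zero. Next take the linear homotopy from this map to
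$$\lambda\longmapsto\big(|\lambda'|\,G_{k-1}(\lambda'/|\lambda'|),\ \lambda_k\big).$$
It has no zero either: off the equator its last component is nonzero, and on the equator it is constantly equal to $(G_{k-1}(\lambda),0)\ne0$. The last map is the suspension of $G_{k-1}|_{S^{k-1}}$, so the claim follows by induction.

Consequently $G_{n-1}|_{S^{n-1}}$ has no zero-free continuous extension to the hemisphere $\{\lambda\in S^n:\lambda_n\ge0\}$. Thus $G_{n-1}$ vanishes at some point $\lambda$ of this hemisphere, and $b_\lambda\in\cB_n^{+1}$ by \eqref{hemi}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
Suppose that $h$ is admissible and that $u_h(T)$ lies in the corridor. If $b\in\cB_n^\sigma$, then $b-h\in\cC_n^\sigma(\Sigma_T)$. The difference $u_b-u_h$ vanishes initially, so Proposition \ref{sturm} gives $u_b(T)-u_h(T)\in\cC_n^\sigma(I)$. Wherever $E(u_b(T))$ is nonzero, it has the sign of $u_b(T)-u_h(T)$. This proves \eqref{test}.

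Conversely, assume \eqref{test}. Apply Lemma \ref{moment} with $\Phi(h)=E(u_h(T))$ and $m=1$. We obtain controls $b_n$ such that $\Phi(b_n)$ is orthogonal to all polynomials of degree less than $n$. A subsequence converges weakly$^*$ to an admissible $h$. Along it, $\Phi(b_n)\to\Phi(h)$ in $L^2(I)$ by Proposition \ref{WP}(iii). So $\Phi(h)$ is orthogonal to all polynomials, and $E(u_h(T))=0$.
\end{proof}

We record an exact formula for the distance to the reachable set, and an interpolation property.

\begin{corollary}\label{cor}
Fix $I$, $T$, $u_0$ and the bounds.
\begin{enumerate}
\item[(i)] If $u^*$ is bounded and continuous on $I$, then
$$\min_{h\text{ admissible}}\|u_h(T)-u^*\|_\infty=\sup\ \min_{0\le j\le n}\Big(\sigma(-1)^{n-j}\big(u^*(\xi_j)-u_b(\xi_j,T)\big)\Big)^+,$$
where the supremum is over all $n$, $\sigma$, $b\in\cB_n^\sigma$ and $\xi_0<\dots<\xi_n$ in $I$.
\item[(ii)] For every admissible $h$ and any distinct points $\xi_1,\dots,\xi_n\in I$, there is a bang-bang control $b$ with at most $n$ switchings such that $u_b(\xi_j,T)=u_h(\xi_j,T)$ for all $j$.
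\end{enumerate}
\end{corollary}

\begin{proof}
For (i), apply Theorem \ref{T1} and \eqref{alt} to the corridors $[u^*-\rho,u^*+\rho]$ with constant $\rho\ge0$.

For (ii), apply Lemma \ref{moment} with $\Phi(b)=u_b(T)-u_h(T)$ and
$$m=\ve+\ve^{-1}\sum_j\chi_{(\xi_j,\xi_j+\ve)}.$$
The set $\cB_n^{+1}$ is compact in $L^1$. Letting $\ve\to0$ along a subsequence, we find $b\in\cB_n^{+1}$ with $\sum_j\xi_j^i\,\Phi(b)(\xi_j)=0$ for $0\le i<n$. This Vandermonde system has only the trivial solution.
\end{proof}

\subsection{Localized multiplicative controllability}

We first show that multiplicative controls can imitate arbitrary nonnegative edge values.

\begin{proposition}\label{red}
Let $u_0\not\equiv0$ and $w\in L^2(-1,1)$. Assume that $0\le w\le M$ on $\omega$, and that on each zone $w=u_h(T)$ for some control $0\le h\le M$. Then $w\in\cR_T(u_0)$. If moreover $u_0\le M$ and $f(\cdot,\cdot,M)\le0$, then $w\in\cR_T^M(u_0)$.
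\end{proposition}

\begin{proof}
Fix a small $\delta>0$. Choose $z\in C^\infty(\overline{Q_T})$ with $0\le z\le M$ such that its trace at each edge is within $\delta$ of the given control in $L^2(0,T)$, and $\|z(T)-w\|_{L^2(\omega)}<\delta$. The second condition can be met by changing $z$ during a short final time interval. Put $\omega_\delta=\omega\cap(-1+\delta,1-\delta)$. For $N>0$, let $u^N$ solve
$$u_t-(au_x)_x=f(x,t,u)+N\chi_{\omega_\delta}(x)\chi_{(\delta,T)}(t)\,(z-u),$$
with the initial and boundary conditions of \eqref{P}.

\smallskip\noindent\textbf{Step 1:} \emph{$u^N$ is a solution of \eqref{P}.}
By the maximum principle,
$$0\le u^N\le(1+\max\{M,\|u_0\|_\infty\})e^{\nu T}.$$
Under the two additional assumptions we also have $u^N\le M$. Since $f(x,t,0)\ge0$ and $z\ge0$, the function $u^N$ satisfies $u_t-(au_x)_x\ge-Cu$ for some constant $C$. By the strong maximum principle, it is positive on $(-1,1)\times(0,T]$, where it is also continuous. Therefore
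$$\alpha:=N\chi_{\omega_\delta}\chi_{(\delta,T)}\,\frac{z-u^N}{u^N}$$
is bounded, and $u^N$ solves \eqref{P} with this control.

\smallskip\noindent\textbf{Step 2:} \emph{The limit $N\to\infty$.}
Let $v=u^N-z$. Testing the equation with $v$ gives
$$\iint_{Q_T}av_x^2+N\int_\delta^T\!\!\int_{\omega_\delta}v^2\le C,$$
with $C$ independent of $N$. On a short subinterval of $\omega_\delta$ next to an edge $e$ we have $|v(e)|^2\le C\|v\|_{L^2}\|v\|_{H^1}$. Hence $v(e,\cdot)\to0$ in $L^2(\delta,T)$.

Testing with $\zeta^2v$, where $\zeta\in C_c^\infty(\omega_\delta)$, gives
$$\frac12\frac d{dt}\|\zeta v\|_{L^2}^2+N\|\zeta v\|_{L^2}^2\le C_\zeta\qquad\text{for }t>\delta.$$
So $\zeta v(T)\to0$ in $L^2$. Since $v$ is uniformly bounded, $v(T)\to0$ in $L^2(\omega_\delta)$.

\smallskip\noindent\textbf{Step 3:} \emph{The limit $\delta\to0$.}
Take $N=N(\delta)$ large enough. The bound in Step 1 does not depend on $\delta$. Thus $u^N(T)\to w$ in $L^2(\omega)$, and the traces of $u^N$ converge boundedly in $L^2(0,T)$ to the given controls. By Proposition \ref{WP}, $u^N(T)\to w$ in $L^2(I)$ for every zone $I$.
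\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
(a) Let $u^*\in\cR_T(u_0)$. Then $u^*\ge0$. Choose a solution $u$ of \eqref{P} with $\|u(T)-u^*\|_{L^2}<\ve$, and put $M=\sup u$ and $\rho=|u(T)-u^*|$. By Proposition \ref{WP}(i) and Theorem \ref{T1}, the corridor passes the test.

Conversely, Theorem \ref{T1} gives in each zone a bounded control $h\ge0$ with $\|u_h(T)-u^*\|_{L^2(I)}<\ve$. Let $M$ bound all these controls and be so large that $\|(u^*-M)^+\|_{L^2}<\ve$. Let $w$ be equal to $u_h(T)$ on the zones and to $\min\{u^*,M\}$ on $\omega$. Proposition \ref{red} gives $w\in\cR_T(u_0)$. Now let $\ve\to0$.

(b) Necessity follows from Theorem \ref{T1} and the closedness of the sets $\cC_n^\sigma(I)$. Sufficiency follows from Theorem \ref{T1} and Proposition \ref{red} with $w=u^*$.
\end{proof}

\subsection{The comparison principle}

\begin{proof}[Proof of Theorem \ref{T3}]
Take the bounds $\min_ih^i$ and $\max_ih^i$, and the corridor $[\min_iu^i(T),\max_iu^i(T)]$. We check the Sturm test for the initial state $u_0$.

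Let $b\in\cB_n^\sigma$ be defined by the polynomial $P$. Choose a subinterval of $\Sigma_T$ that has $s=0$ as an end and contains no root of $P$. If $\sigma P>0$ there, let $i=1$. Otherwise let $i=2$.

The lateral data $b-h^i$ of $u_b-u^i$ have the weak sign of $\sigma P$. The initial datum $u_0-u_0^i$ has the weak sign that $\sigma P$ takes on the chosen subinterval. Inserting it at $s=0$ only lengthens one of the intervals of constant sign. So the data belong to $\cC_n^\sigma(\Gamma)$, and Proposition \ref{sturm} gives $u_b(T)-u^i(T)\in\cC_n^\sigma(I)$. Since $u^i(T)$ lies in the corridor, $E(u_b(T))\in\cC_n^\sigma(I)$. Theorem \ref{T1} now provides $h$.

For the last assertion, take solutions of \eqref{P} that start at $u_0^1$ and $u_0^2$ and end within $\ve$ of $u^*$ in $L^2$. In each zone, the first part gives a bounded control $h\ge0$ with $\|u_h(T)-u^*\|_{L^2(I)}<2\ve$. We conclude as in the proof of Theorem \ref{T2}(a).
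\end{proof}

\subsection{Thin nodal domains}

In the rest of this section the assumptions of Theorem \ref{T4} on $f$ and $I$ are in force. The idea of the next lemma is that almost no flux crosses a thin nodal domain which persists in time. One can therefore cut the solution along it, and the pieces are almost solutions.

\begin{lemma}\label{thin}
Let $W=\widehat I\times[t_1,t_2]$ with $t_1<t_2$. Let $y_k$ solve problems \eqref{L}, with regular data and potentials $c_k$, on time intervals containing $[t_1,t_2]$. Assume that:
\begin{itemize}
\item $y_k$ and $c_k$ are uniformly bounded;
\item $y_k\to y$ in $L^1(W)$, where $y$ is the difference of two solutions of \eqref{PI};
\item a connected component $D_k$ of $W\cap\{y_k\ne0\}$ meets both $t=t_1$ and $t=t_2$, contains no point over an edge, and satisfies $\iint_{D_k}|y_k|\to0$.
\end{itemize}
Then $y=0$ in $I\times(t_1,t_2)$.
\end{lemma}

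\begin{proof}
Passing to a subsequence and changing signs, we may assume that $y_k>0$ on $D_k$. By reflection we may assume that $x_1$ is an edge.

Choose a simple polygonal arc $\gamma_k\subset D_k$ that crosses $W$ from bottom to top. Let $L_k$ and $R_k$ be the parts of $W$ on its left and on its right. Every other component of $W\cap\{y_k\ne0\}$ lies in $L_k$ or in $R_k$. Write
$$y_k=Y_k+z_k+\widetilde Y_k,\qquad Y_k=y_k\chi_{L_k\setminus D_k},\quad z_k=y_k\chi_{D_k},\quad\widetilde Y_k=y_k\chi_{R_k\setminus D_k},$$
and set
$$B_k(w,\varphi):=\iint_W\big(w\varphi_t-aw_x\varphi_x+c_kw\varphi\big).$$

\noindent\textbf{Step 1:} \emph{The flux out of $D_k$ is small.}
Let $\varphi\ge0$ be smooth on $\overline W$ and vanish for $t$ near $t_1$ and $t_2$. Since $z_k$ vanishes over the edges, we may test the equation with $\varphi\min\{z_k/\ve,1\}$. We discard the nonnegative term $\ve^{-1}\iint_{\{0<z_k<\ve\}}a\varphi\,(z_k)_x^2$ and let $\ve\to0$. The result is
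$$B_k(z_k,\varphi)\ge0.$$
Now let $\theta\in C_c^\infty(t_1,t_2)$ be nonnegative, and let $\psi$ be smooth with $|\psi(x,t)|\le\theta(t)$. Taking $\varphi=\theta\pm\psi$ we obtain
\begin{equation}\label{flux}
|B_k(z_k,\psi)|\le B_k(z_k,\theta)=\iint_Wz_k(\theta'+c_k\theta)\longrightarrow0.
\end{equation}
This bound does not involve the derivatives of $\psi$.

\smallskip\noindent\textbf{Step 2:} \emph{The left piece tends to zero.}
The function $Y_k$ vanishes near $x=x_1$, and we extend it by zero to $x_1\le x<1$. Let $\beta_k$ be a smooth function with values in $[0,1]$ that equals $\chi_{L_k}$ outside a compact neighbourhood of $\gamma_k$ contained in $D_k$.

Let $\varphi\in C_c^\infty((x_0,1)\times(t_1,t_2))$. Then $\beta_k\varphi$ has compact support in $I\times(t_1,t_2)$. It equals $\varphi$ near $L_k\setminus D_k$ and vanishes near $R_k\setminus D_k$. Hence
$$0=B_k(y_k,\beta_k\varphi)=B_k(Y_k,\varphi)+B_k(z_k,\beta_k\varphi).$$
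By \eqref{flux} and an integration by parts,
\begin{equation}\label{almost}
\iint Y_k\big(\varphi_t+(a\varphi_x)_x+c_k\varphi\big)\longrightarrow0.
\end{equation}

Restricting $y_k$ to a union of components of $W\cap\{y_k\ne0\}$ does not worsen its modulus of continuity on rectangles, because a segment that leaves a component meets a zero of $y_k$. By Proposition \ref{WP}(v) and the uniform bound, a subsequence of $Y_k$ converges in $L^1$ to a bounded function $Y$. We may also assume that $c_k\rightharpoonup c$ weakly$^*$.

By \eqref{almost}, $Y$ solves $Y_t-(aY_x)_x=cY$ in the sense of distributions in $(x_0,1)\times(t_1,t_2)$. So it belongs to $W^{2,1}_{2,\mathrm{loc}}$ (see Section \ref{S5}, Step 2). It vanishes for $x>x_1$, and (UC1) gives $Y\equiv0$.

\smallskip\noindent\textbf{Step 3:} \emph{Conclusion.}
If $x_0$ is also an edge, the same argument gives $\widetilde Y_k\to0$ along a further subsequence. Hence $y=0$.

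Otherwise $x_0=-1$ and $a(x)=1-x^2$. The functions $Y_k+z_k$ tend to zero in $L^1(W)$. On compact subintervals of $(t_1,t_2)$ they are equicontinuous up to the pole, so they tend to zero at the pole. Near the pole they coincide with $y_k$. Thus $y(-1,t)=0$ for $t_1<t<t_2$, and Lemma \ref{pole} gives $y=0$.
\end{proof}

\subsection{Time-optimal controls}

\begin{proof}[Proof of Theorem \ref{T4}]
We use the bounds $\underline h=0$ and $\overline h=M$. All the solutions and potentials below are uniformly bounded. When controls are defined on different time intervals, we extend them by zero.

\smallskip\noindent\textbf{Step 1:} \emph{Existence.}
Let $h_k$ be admissible with $u_{h_k}(T_k)=u^*$ and $T_k\to T^*$. For $\zeta\in C_c^\infty(I)$ the equation gives
$$\Big|\int_I(u^*-u_0)\zeta\Big|\le C_\zeta T_k.$$
Since $u^*\ne u_0$, we have $T^*>0$. By Proposition \ref{WP}(iii), a weak$^*$ cluster point of $h_k$ steers $u_0$ to $u^*$ at time $T^*$.

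\smallskip\noindent\textbf{Step 2:} \emph{Uniqueness.}
For $0<\eta<T^*$, the target is not reachable at time $T_\eta:=T^*-\eta$. By Theorem \ref{T1} there are $n$ and $\sigma$, depending on $\eta$, and a control $b_\eta\in\cB_n^\sigma$ on $\Sigma_{T_\eta}$, such that
$$u_{b_\eta}(T_\eta)-u^*\notin\cC_n^\sigma(I).$$
Fix a sequence $\eta\to0$ along which $b_\eta$ converges weakly$^*$ to some $b$. We show that every optimal control $h$ is equal to $b$.

Since $f$ is autonomous, the function
$$t\longmapsto u_{b_\eta}(t)-u_h(t+\eta),\qquad0\le t\le T_\eta,$$
solves a problem \eqref{L}. Its lateral data belong to $\cC_n^\sigma(\Sigma_{T_\eta})$, and its final value does not belong to the closed set $\cC_n^\sigma(I)$. Its initial value $u_0-u_h(\eta)$ tends to zero in $L^2(I)$. By regularization we find solutions $y_\eta$ with regular data that have these three properties, and such that $y_\eta\to u_b-u_h$ in $L^1(I\times(0,\tau))$ for every $\tau<T^*$.

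Choose $\xi_0<\dots<\xi_n$ at which $y_\eta(T_\eta)$ satisfies \eqref{alt}. Suppose that the nodal domain of each point $(\xi_j,T_\eta)$ contained a point over an edge. By Lemma \ref{nodal}(ii) the lateral data would satisfy \eqref{alt}, which is false. So one of these nodal domains, say $D_\eta$, contains no point over an edge. By Lemma \ref{nodal}(i) it meets $t=0$, and
$$\iint_{D_\eta}|y_\eta|\le C\|y_\eta(0)\|_{L^2(I)}\longrightarrow0.$$

Fix $\tau\in(0,T^*)$. For small $\eta$, some component of $D_\eta\cap\{t\le\tau\}$ meets both $t=0$ and $t=\tau$. Lemma \ref{thin} gives $u_b=u_h$ for $0<t<\tau$. Since $\tau$ is arbitrary and the solution determines the control, $h=b$. This proves (a).

\smallskip\noindent\textbf{Step 3:} \emph{Approximation of $h^*$ by bang-bang controls.}
Assume now that $u^*$ is as in (b). We first note that an admissible control which, at some edge, is constantly equal to $0$ or to $M$ near $T^*$ cannot reach $u^*$ at time $T^*$. This follows from Proposition \ref{WP}(ii), because the edge values of $u^*$ lie in $(0,M)$.

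By Theorem \ref{T1} we may apply Lemma \ref{moment} to $\Phi(h)=u_h(T^*)-u^*$, with $m=1$. We obtain $b_n\in\cB_n^{+1}$ such that $\Phi(b_n)$ is orthogonal to the polynomials of degree less than $n$. By the preceding remark $\Phi(b_n)\ne0$. So $\Phi(b_n)$ takes nonzero values of alternating signs at some $n+1$ points.

Every weak$^*$ cluster point of $b_n$ reaches $u^*$ at time $T^*$. By (a), $b_n\rightharpoonup h^*$.

\smallskip\noindent\textbf{Step 4:} \emph{Counting the switchings.}
Fix $\tau\in(0,T^*)$. Since $u^*$ is steady, $u_{b_n}-u^*$ solves a problem \eqref{L}. Its lateral data are positive where $b_n=M$ and negative where $b_n=0$. By regularization we find solutions $y_n$ with regular data such that:
\begin{itemize}
\item the lateral data have these weak signs and vanish near $t=\tau$;
\item $y_n(T^*)$ alternates in sign at $n+1$ points;
\item $y_n\to u_{h^*}-u^*$ in $L^1(I\times(0,T^*))$.
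\end{itemize}
Lemma \ref{nodal} gives $n+1$ ordered disjoint arcs, on which $y_n$ has alternating signs, from the top of the rectangle to points $p_0<\dots<p_n$ of $\Gamma$. Let $N_n$ be the number of the $p_j$ whose time coordinate is less than $\tau$. These points are consecutive.

We claim that $N_n$ is bounded. Follow each of the corresponding arcs from the top until it first meets $t=\tau$. This gives $N_n$ ordered arcs with alternating signs that cross $W=\widehat I\times[\tau,T^*]$. Discard the first and the last. For each remaining arc, the component of $W\cap\{y_n\ne0\}$ that contains it is confined between the two neighbouring arcs. These $N_n-2$ components are therefore distinct and contain no point over an edge. If $N_n>2$, one of them has area at most $2T^*/(N_n-2)$.

If $N_n\to\infty$ along a subsequence, Lemma \ref{thin} would give $u_{h^*}(t)=u^*$ for $\tau<t<T^*$. This contradicts the minimality of $T^*$ and proves the claim.

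The other $n+1-N_n$ points $p_j$ lie over the edges, at times later than $\tau$. Between two consecutive ones over the same edge, $b_n$ must switch. So at least $n-1-N_n$ switchings of $b_n$ occur after time $\tau$. There are at most $n$ in total, so at most $N_n+1$ occur up to time $\tau$.

This number is bounded in $n$. Hence, on $[0,\tau]$, the limit $h^*$ takes only the values $0$ and $M$ and has finitely many switchings. This holds for every $\tau<T^*$. By the remark at the beginning of Step 3, there are infinitely many switchings at each edge. This proves (b).
\end{proof}

\section{Energy balance models in climate science}\label{S4}

In the zonally averaged models of Budyko \cite{Bu} and Sellers \cite{Se}, one has $a(x)=1-x^2$ and
$$f(x,t,u)=QS(x,t)\beta(u)-R_e(u).$$
Here $u$ is the absolute temperature, $QS\ge0$ is the bounded insolation, $\beta\in[0,1]$ is the coalbedo and $R_e$ is the emitted radiation. Assume that $\beta$ is Lipschitz, as in Sellers' model. Let $R_e(u)=\epsilon(u)u^4$ with $\epsilon$ locally Lipschitz and $\inf\epsilon>0$, or let $R_e$ be affine and increasing with $R_e(0)\le0$. Then (SL) holds, and $f(\cdot,\cdot,M)\le0$ for all large $M$. Fix such an $M$ and a nonzero initial state $u_0\le M$.

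Theorem \ref{T2} determines the temperature profiles that can be approached at a given date by acting on the latitudes $\omega$. It allows seasonal insolation and any number of equilibrium climates. By Corollary \ref{cor}(ii), whatever can be achieved at $n$ latitudes of a zone can be achieved by switching its edge temperatures at most $n$ times.

Suppose now that $S$ does not depend on $t$. Let $u^*$ satisfy $0\le u^*\le M$ and be steady in each zone, with edge values in $(0,M)$. Once it has been reached in a zone, it can be maintained there.

First, Theorem \ref{T3} shows that in each zone the worst initial state is the coldest or the warmest one:
$$\sup_{0\le u_0\le M}T^*(u_0)=\max\{T^*(0),T^*(M)\}.$$

Second, let $T_{\max}$ be the largest of the minimal times of the zones, and assume that $0<T_{\max}<\infty$. By Theorems \ref{T1} and \ref{T2}(b), $u^*\in\cR_T^M(u_0)$ exactly when $T\ge T_{\max}$. Take any sequence of solutions of \eqref{P}, bounded by $M$, whose values at $T_{\max}$ tend to $u^*$. In a zone with $T^*=T_{\max}$, their edge values converge weakly$^*$ to $h^*$ by Theorem \ref{T4}(a). Since $h^*$ takes only the extreme values $0$ and $M$, they converge in $L^1$. So ever faster oscillations of the edge temperature are unavoidable if the target is to be approached in minimal time.

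\subsubsection*{Related open problems}

Our proofs do not cover Budyko's discontinuous coalbedo. For a zone with a pole, Theorem \ref{T4} is proved only for $a(x)=1-x^2$; other degeneracies would require analogues of Lemma \ref{pole} and of the equicontinuity up to the pole. We have not studied the limit of $h^*$ as $M\to\infty$, where the linear theory \cite{Lo} suggests a sequence of impulses if $f$ is globally Lipschitz. Finally, Sturm's theorem is one-dimensional, and the method says nothing about control regions on the sphere that are not unions of bands of latitudes.

\section{Appendix: the proof of well-posedness}\label{S5}

\begin{proof}[Proof of Proposition \ref{WP}]
We extend $f$ by constants in $u$ outside a large interval $[0,K']$, so that it becomes bounded and globally Lipschitz. The bounds in Step 1 show that this does not affect the solutions. The arguments apply equally to \eqref{L}, where the bound is $e^{\|c\|_\infty t}$ times the supremum of the modulus of the data.

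\smallskip\noindent\textbf{Step 1:} \emph{Variational solutions.}
Problem \eqref{P} has a unique variational solution, by the contraction principle. The same is true of \eqref{PI} with smooth compatible data, after subtracting a smooth extension of $h$ supported near the edges. For regular data, maximal regularity for the self-adjoint operator $A$ gives the Sobolev regularity in (iv).

Testing with the negative part of $u$, and with $(u+1-(1+K)e^{\nu t})^+$, gives the bounds in (ii). For \eqref{P} one replaces $\nu$ by $\nu+\|\alpha\|_\infty$. Integration by parts shows that variational solutions satisfy \eqref{weak}. This proves (i).

\smallskip\noindent\textbf{Step 2:} \emph{Local regularity.}
Let $u$ be a bounded distributional solution of $u_t-(au_x)_x=F$ with $F$ bounded. Let $\zeta$ be a smooth cutoff supported away from the ends of the space interval. Then $\zeta u$ solves a uniformly parabolic Dirichlet problem with the source
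$$\zeta F+\zeta_tu+(a\zeta_x)_xu-2(a\zeta_xu)_x\in L^2(0,T;H^{-1}).$$
By duality, it coincides with the variational solution of that problem. Hence $u_x$ is locally in $L^2$. The local estimates of \cite[Chapters III and IV]{LSU} then give interior $W^{2,1}_p$ and H\"older bounds. For smooth compatible data they hold up to the edges and up to $t=0$.

If $a(x)=1-x^2$, a solution is a zonal weak solution of a heat equation on a spherical cap, and the pole is an interior point of the cap. This proves (iv) and (v).

\smallskip\noindent\textbf{Step 3:} \emph{Bounded data.}
Approximate the data boundedly by regular ones. By Step 2, a subsequence of the solutions converges boundedly and locally uniformly in $I\times(0,T]$. The limit satisfies \eqref{weak}.

If $y$ is the difference of two solutions with the same data, then
$$\iint y\,(\varphi_t+A\varphi+c\varphi)=0$$
for some bounded $c$ and all test functions $\varphi$. Solving the backward problem $\varphi_t+A\varphi+c\varphi=y$, $\varphi(T)=0$, gives $y=0$. The same compactness argument, together with this uniqueness, proves (iii). Restrictions to later time intervals are again solutions, since this holds for the approximations.

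\smallskip\noindent\textbf{Step 4:} \emph{The remaining assertions of (ii).}
Step 2 with $\zeta\in C_c^\infty(I)$ gives $\zeta u\in C([0,T];L^2(I))$. Since $u$ is bounded, $u\in C([0,T];L^2(I))$.

To recover $h$ from $u$, take $\varphi=\theta(t)\zeta(x)$ in \eqref{weak}, with $\zeta$ supported near an edge $e$, $\zeta(e)=0$ and $\zeta'(e)=1$.

Finally, suppose that $h$ is constant at an edge for $t$ near $T$. Choose smooth compatible approximations that equal this constant near $T$. The local boundary H\"older estimate is uniform along the approximation, and it passes to the limit.
\end{proof}

\end{document}
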